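# Bandits with General Budgets: Exact Regret and the Limits of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study multi-armed bandits in which each arm has a budget that may grow arbitrarily with time. Combes, Jiang and Srikant proved that B-KL-UCB has $O(\log T)$ regret in this model. They proved it asymptotically optimal for fixed budgets proportional to $T$, under a separation assumption when clicks are charged. We give an algorithm, B-MED, and determine its regret for all budgets up to $O(\sqrt{\log T})$. On every instance with causal budgets, no uniformly good policy has a regret curve that dominates that of B-MED to first order. We also find the optimal coefficient of $\log T$ in the worst case over budgets, and show that B-MED attains it. The same algorithm is asymptotically optimal for fixed budgets of any size, for cost-per-impression budgets with any release profile, and for fixed or incremental cost-per-click budgets without separation, where B-KL-UCB can be suboptimal. Finally, we identify the optimal regret of every instance with deterministic budgets and prove that no single policy attains it on all of them.

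**Keywords:** multi-armed bandits; budgets; ad allocation; regret lower bounds; minimum empirical divergence

## 1. INTRODUCTION

In a multi-armed bandit, a learner repeatedly chooses among arms with unknown mean rewards $\mu_1>\dots>\mu_K$. Lai and Robbins [11] determined the smallest achievable coefficient of $\log T$ in its regret over $T$ rounds. When the arms are advertisements, an arm can be played only while its owner has money left. Advertisers may also join late, add money, or react to the clicks they receive.

Combes, Jiang and Srikant [3] model this by a non-decreasing budget $c_k(n)$ on the number of plays of arm $k$ up to round $n$. Let $I$ be the Bernoulli KL divergence. For general budgets, their Theorem 5.1 gives an $O(\log T)$ bound for B-KL-UCB, uniform in the budgets, with asymptotic coefficient

$$\sum_{k\ge2}\frac{\mu_1-\mu_k}{I(\mu_k,\mu_{k-1})}.\tag{1}$$

They obtain matching upper and lower bounds for two kinds of fixed budgets proportional to $T$: cost-per-impression (CPI), and cost-per-click (CPC) under a separation assumption.

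General budgets are harder because unspent budget carries over. A good arm that is skipped now may be played later in place of a worse one. The cost of an exploratory play therefore depends on budget that has yet to arrive.

### Our contribution

(a) For general budgets, the regret of B-MED follows an explicit function of the budgets and means, with error $O(\sqrt{\log T})$. As a consequence we replace (1) by the best possible coefficient, which can be smaller by an arbitrarily large factor (Theorem 5.1). B-MED knows neither the horizon nor the budgets.

(b) We prove a lower bound for all causal budgets, and show that it is tight on each instance with deterministic budgets (Theorem 4.1). No policy meets it on all instances (Theorem 4.2). However, a uniformly good policy that gains order $\log T$ over B-MED at some round must lose order $\log T$ at another round of the same instance (Theorem 4.3).

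(c) B-MED meets the lower bound for all fixed budgets and all CPI release profiles (Theorems 5.2 and 5.3).

(d) We determine the optimal coefficient for fixed and incremental CPC budgets without separation (Theorem 5.4). The simulations in [3] suggested that B-KL-UCB might remain optimal there. We show that in general it does not.

### Related Work

The closest work is [3]. Earlier, Slivkins [16] proved logarithmic bounds with unspecified constants for fixed CPC budgets, and Jiang and Srikant [8] considered incremental budgets. Like [3, 16], we run the learner and the greedy oracle on the same rewards.

In bandits with knapsacks [1], play stops when any resource runs out. Logarithmic bounds are known there under structural assumptions [4, 15]. Exact coefficients are known for shared resources replenished at constant rates [2] and for a per-round budget with multiple plays [13]. In sleeping bandits [9] and bandits with arriving arms [5, 17], availability does not depend on past plays. These results do not cover the present model.

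B-MED uses the exploration weights of Honda and Takemura's MED policy [7], also analysed in [14]. It accumulates them deterministically and serves a list of due arms, in the spirit of DMED [6]. Our treatment of underestimated arms follows [7], and our change of measure is that of [11]. Proposition 1 is a form of Lindley's formula [12]. Busy periods have been used to compare a learner with a priority rule in [10].

Sections 2 and 3 set up the model and notation. Sections 4 and 5 state the lower and upper bounds, and Section 6 concludes. Proofs are in Section 8, with concentration estimates in the appendix.

## 2. THE MODEL

There are $K\ge2$ arms. The $i$-th play of arm $k$ yields $X_k(i)$. These rewards are independent Bernoulli variables with distinct means $\mu_k\in(0,1)$, and $S_k(t)=\sum_{i\le t}X_k(i)$. Let $t_k(n)$ count the plays of $k$ in rounds $1,\dots,n$.

*General budgets* are non-decreasing functions $c_k(n)\in\{0,1,\dots,\infty\}$ with $c_k(0)=0$. They may be random, and may depend on the rewards and on $T$. In asymptotic statements, one budget rule is given for each $T$.

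In round $n$, a policy sees the available set $A(n)=\{k:t_k(n-1)<c_k(n)\}$. It either plays an arm of $A(n)$ and observes the reward, or passes. We count a pass as a play of an always available arm $K+1$ with $\mu_{K+1}=0$. Policies may randomize and may know $T$.

We use the following special cases, with $n\ge1$ and constants $\beta_k>0$.

- *Fixed budgets:* $c_k(n)=c_k(1)$.
- *CPI profiles:* $c_k(n)=\lfloor T\gamma_k(n/T)\rfloor$, where $\gamma_k:[0,1]\to[0,\infty)$ is non-decreasing and $\gamma_k(0)=0$. The CPI case of [3] is $\gamma_k(x)=\beta_k\mathbf 1\{x>0\}$. Incremental CPI is $\gamma_k(x)=\beta_kx$.
- *Fixed CPC:* $c_k(n)=\min\{t:S_k(t)\ge\beta_kT\}$.
- *Incremental CPC:* $c_k(n)=\min\{t:S_k(t)\ge\beta_kn\}$.

The oracle $\pi^\star$ always plays the available arm of largest mean. We mark its quantities with a star. The regret of a policy $\pi$ at round $n\le T$ is

$$r^\pi(n)=\sum_k\mu_k\big(t_k^\star(n)-t_k^\pi(n)\big),\qquad R^\pi(n)=\mathbb E[r^\pi(n)].$$

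Lower bounds require that availability not reveal unobserved rewards. Budgets are *causal* if each event $\{c_k(n)\le t\}$ is determined by $X_k(1),\dots,X_k(t)$ and an external random element $\xi$. Here $\xi$ is independent of the rewards and its law does not depend on $\mu$. Deterministic budgets and both CPC models are causal.

A policy is *good for given budgets* if $R^\pi(T)=o(T^a)$ for every $a>0$ and every $\mu$. It is *uniformly good* if it is good for all causal budgets.

Budgets are *ample* if there is $\kappa\in(0,1]$, independent of $T$, such that on every sample path

$$c_k(s)\ge1\quad\Longrightarrow\quad c_k(n)\ge\kappa(n-s)\quad\text{for } s\le n\le T.$$

Both CPC models are ample. So are CPI profiles with finitely many linear pieces, jumps allowed.

## 3. PRELIMINARY RESULTS

### 3.1 Some notations

For the analysis, index the arms so that $\mu_1>\dots>\mu_K$. Assume $T\ge3$ and put

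$$\Delta_j=\mu_j-\mu_{j+1},\qquad \Delta=\min(1-\mu_1,\Delta_1,\dots,\Delta_K),\qquad I_{kj}=I(\mu_k,\mu_j),$$

$$L=\log T,\qquad\Lambda=\lceil2L/\Delta^2\rceil.$$

Pinsker's inequality gives $I_{kj}\ge2\Delta^2$ for $k\ne j$. The letter $C$ denotes constants that depend only on $\mu$ (and so on $K$) and may change between occurrences. We write $o_P$ and $O_P$ for orders in probability.

For $0\le j\le K$, define

$$U_j(n)=\sum_{k=j+1}^{K+1}t_k(n),\qquad h_j(n)=n-\sum_{k\le j}c_k(n),$$

and set $U_{K+1}=0$. A round is an *error* if the policy does not play its best available arm. Let $s_j(n)$ be the last round up to $n$ in which none of the arms $1,\dots,j$ is available to the policy, or $0$ if there is no such round. In particular $s_0(n)=n$.

### 3.2 Optimal policy

The following statement includes the optimality of the greedy oracle, proved in [3].

**PROPOSITION 1.** *For every policy, on every sample path,*

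$$U_j(n)\ge U_j^\star(n)=\max_{0\le s\le n}h_j(s),\qquad r(n)=\sum_{j=1}^K\Delta_j\big(U_j(n)-U_j^\star(n)\big).\tag{2}$$

*If $s=0$, or if none of the arms $1,\dots,j$ is available in round $s$, then $U_j(s)=U_j^\star(s)=h_j(s)$. If the policy makes at most $Q$ errors up to round $T$, then for $n\le T$,*

$$U_j(n)-U_j^\star(n)\le Q,\qquad U_j^\star(n)-U_j^\star(s_j(n))\le Q.\tag{3}$$

In that case $r(n)\le Q$, and the increments of $U_j$ and $U_j^\star$ over any interval differ by at most $Q$.

### 3.3 Exploration demand

For $j<k\le K$ and $i\ge1$, let

$$M_{kj}(i,n)=\#\{m\le n:\ c_k(m)\ge i\text{ and the oracle plays an arm}\ge j\text{ in round }m\}.$$

These are the rounds at stake, once the $i$-th unit of budget of $k$ has arrived, if $k$ is in fact slightly better than $j$. The *demand* of arm $k$ is

$$\ell_k(n)=\max\{i\ge1:\ M_{kj}(i,n)\ge e^{iI_{kj}}\text{ for some }j<k\},$$

with $\max\emptyset=0$ and $\ell_{K+1}=0$. An index $j$ that satisfies the inequality at $i=\ell_k(n)$ is called a *witness*. The demand is non-decreasing in $n$, and $\ell_k(n)\le\min(c_k(n),\Lambda)$.

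Our bounds involve two functions of the budgets and means. The first describes exploration carried out as early as the budgets permit:

$$\Phi(T)=\sum_{j=1}^K\Delta_j\Big\{\max_{0\le s\le T}\Big[h_j(s)+\sum_{k=j+1}^K\big(\ell_k(T)-c_k(s)\big)^+\Big]-U_j^\star(T)\Big\}.\tag{4}$$

By (2), $0\le\Phi(T)\le K\Lambda$.

The second describes exploration carried out only when it is demanded. For $k=K+1,K,\dots,1$ in turn, set

$$y_k(n)=\max\Big\{\ell_k(n),\ \max_{0\le s\le n}\Big[h_{k-1}(s)-\sum_{i=k+1}^{K+1}y_i(s)\Big]\Big\},\tag{5}$$

and let $\Psi(n)=\sum_k\mu_k\big(t_k^\star(n)-y_k(n)\big)$.

## 4. REGRET LOWER BOUNDS

**THEOREM 4.1.** *(i) For causal budgets and any uniformly good policy $\pi$,*

$$R^\pi(T)\ge\mathbb E[\Phi(T)]-o(\log T).$$

*If the budgets are also ample, it suffices that $\pi$ be good for these budgets.*

*(ii) For every $\mu$ and all deterministic budgets, some uniformly good policy satisfies $R^\pi(T)\le\Phi(T)+C\sqrt{\log T}$ on that instance.*

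For ample budgets, the bound thus covers policies that know the budget rule. We call a policy *asymptotically optimal* on an instance if it meets the bound in (i). The policy in (ii) is tuned to the instance, and this cannot be avoided.

**THEOREM 4.2.** *There are deterministic ample budgets for $K=3$ with the following property. For any $\mu_2>\mu_3$, a policy that is good for these budgets is asymptotically optimal for at most one value of $\mu_1\in(\mu_2,1)$.*

For general budgets we therefore compare whole regret curves. The next theorem says that no uniformly good policy can fall below $\Psi$ without also exceeding it.

**THEOREM 4.3.** *For causal budgets and any uniformly good policy $\pi$,*

$$\mathbb E\max_{0\le n\le T}\big(\Psi(n)-r^\pi(n)\big)\le C\,\mathbb E\max_{0\le n\le T}\big(r^\pi(n)-\Psi(n)\big)+o(\log T).$$

*For deterministic budgets, this also holds with $R^\pi(n)$ in place of $r^\pi(n)$.*

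## 5. REGRET UPPER BOUNDS

For each arm, B-MED keeps its number of plays $t_k$, its empirical mean $\hat\mu_k$ and a credit $w_k$, all initially zero. Ties are broken by any fixed rule, and $0\cdot\infty=0$.

> **Algorithm 1: B-MED.** In round $n$:
>
> 1. If $A(n)$ is empty, pass.
> 2. Otherwise, if some $k\in A(n)$ has $w_k\ge1$, play such an arm. This is an *exploration*.
> 3. Otherwise, choose a *leader* $j\in\arg\max_{k\in A(n)}\hat\mu_k$. Add $\exp(-t_kI(\hat\mu_k,\hat\mu_j))$ to $w_k$ for every other $k\in A(n)$, and play $j$.
>
> Whenever an arm is played, reset its credit to zero.

### 5.1 General budgets

For a set $\mathcal J\subset\{1,\dots,K\}$ containing $1$, and an arm $k\notin\mathcal J$, let $p(k)$ be the largest element of $\mathcal J$ below $k$. Define

$$\Gamma(\mu)=\max_{\mathcal J\ni1}\ \sum_{k\le K,\ k\notin\mathcal J}\frac{\mu_{p(k)}-\mu_k}{I(\mu_k,\mu_{p(k)})}.$$

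In words, we cut the ordered arms into consecutive blocks so as to maximize the sum of the blocks' Lai–Robbins constants.

**THEOREM 5.1.** *Consider general budgets, causal or not, and $\pi=$ B-MED. For all $T\ge3$, with $C$ independent of the budgets:*

*(i)* $\ \mathbb E\max_{n\le T}|r^\pi(n)-\Psi(n)|\le C\sqrt{\log T}$.

*(ii)* $\ R^\pi(T)\le\Gamma(\mu)\log T+C\sqrt{\log T}$.

*(iii) For every $\mu$ there is a CPI profile such that every policy $\pi'$ that is good for it has $\liminf_{T\to\infty} R^{\pi'}(T)/\log T\ge\Gamma(\mu)$.*

By (i), the curve in Theorem 4.3 is that of B-MED.

By convexity, $(x-\mu_k)/I(\mu_k,x)$ is decreasing for $x>\mu_k$. Hence $\Gamma(\mu)\le\sum_{k\ge2}\Delta_{k-1}/I_{k,k-1}$, which is strictly below (1) whenever $K\ge3$. For $\mu=(3/4,1/2,1/2-\epsilon)$, the coefficient (1) has order $\epsilon^{-2}$, whereas $\Gamma(\mu)$ has order $\epsilon^{-1}$.

### 5.2 Fixed budgets

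**THEOREM 5.2.** *For fixed budgets of any size and any distribution,*

$$\Phi(T)=\sum_{j=1}^K\Delta_j\Big(\sum_{k>j}\ell_k(T)-h_j(T)^+\Big)^+,\tag{6}$$

*and B-MED satisfies $R(T)\le\mathbb E[\Phi(T)]+C\sqrt{\log T}$. It is therefore asymptotically optimal for all causal fixed budgets.*

### 5.3 CPI case

For a profile, let $\alpha_k=\inf\{x:\gamma_k(x)>0\}$ be the entry time of arm $k$, with $\inf\emptyset=1$. Put

$$u_j(x)=\sup_{0\le z\le x}\Big(z-\sum_{k\le j}\gamma_k(z)\Big)\quad(0\le j\le K),\qquad u_{K+1}=0.$$

If $\alpha_k<1$, let $J_k=\min\{j:u_j(1)=u_j(\alpha_k)\}\ge1$. This is the worst arm that the oracle plays for a positive fraction of the time after $k$ enters.

**THEOREM 5.3.** *For every CPI profile, B-MED is asymptotically optimal, and*

$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\sum_{k:\ \alpha_k<1,\ J_k<k}\frac{\mu_{J_k}-\mu_k}{I(\mu_k,\mu_{J_k})}.$$

Fixed profiles give the coefficient of [3, Theorem 5.2]. The theorem also covers incremental budgets, late entries and repeated top-ups.

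### 5.4 CPC case

Let $d_k=\beta_k/\mu_k$, assume $\sum_kd_k\ge1$, and let $q=\min\{j:\sum_{k\le j}d_k\ge1\}$. The budgets are *separated* if $\sum_{k\le q}d_k>1$, and *critical* otherwise. Define

$$\delta_j=\sum_{k=j+1}^K\frac{\mu_j-\mu_k}{I_{kj}},\qquad \delta'=\sum_{k=q+2}^K(\mu_{q+1}-\mu_k)\max\Big\{\frac1{I_{kq}},\frac1{2I_{k,q+1}}\Big\}.$$

**THEOREM 5.4.** *(i) B-MED is asymptotically optimal in both CPC models, and $R(T)/\log T$ has the following limit.*

| | Separated | Critical |
|---|---|---|
| Fixed | $\delta_q$ | $(\delta_q+\delta')/2$ |
| Incremental | $\delta_q$ | $\delta'$ |

*(ii) Suppose the budgets are critical and $K\ge q+2$. Under B-KL-UCB, $\liminf R(T)/\log T$ is at least $(\delta_q+\delta_{q+1})/2$ for fixed budgets, and at least $\delta_{q+1}$ for incremental budgets. Since $\delta_{q+1}>\delta'$, B-KL-UCB is not asymptotically optimal.*

The fixed, separated entry is the coefficient found in [3, Theorem 5.3]. The factor $1/2$ inside $\delta'$ arises because critical budgets leave only about $\sqrt T$ rounds to arm $q+1$.

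**REMARK 1.** The regret bound $\delta_q\log T$ in [3, Theorem 4.2] is stated without the separation assumption, but needs it. For $K=2$ and $d_1=1$, B-MED has coefficient $\delta_1/2$ with fixed budgets. With probability tending to $1/2$, the oracle itself plays arm 2 so often that exploring it is free.

## 6. CONCLUSION

For general budgets, one algorithm has the optimal worst-case coefficient of $\log T$ and a regret curve that cannot be dominated. It is asymptotically optimal for fixed budgets, CPI profiles and both CPC models, and no policy is asymptotically optimal for all budgets.

We assumed distinct Bernoulli means in $(0,1)$ and did not optimize $C$. We do not know whether Theorem 4.1(i) is tight for all random, time-varying budgets.

## 8. PROOFS

### 8.1 Proof of Proposition 1

Since $t_k(s)\le c_k(s)$, we have $U_j(n)\ge U_j(s)\ge h_j(s)$ for $s\le n$. The last inequality is an equality if $s=0$ or if none of the arms $1,\dots,j$ is available in round $s$.

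In the rounds $(s_j(n),n]$, the count $U_j$ increases only at errors. The oracle makes no errors, so $U_j^\star(n)=\max_{s\le n}h_j(s)$. The stated equalities follow from $h_j\le U_j^\star\le U_j$. With at most $Q$ errors, $U_j(n)\le U_j^\star(s_j(n))+Q$, which gives (3).

Finally, summation by parts gives $\sum_k\mu_kt_k(n)=\sum_j\Delta_j(n-U_j(n))$, and hence the formula for $r(n)$. □

### 8.2 Lower bounds: an intermediate result

Put $\zeta(n)=\max_k(\ell_k(n)-t_k^\pi(n))^+$ and $\bar\zeta=\max_{n\le T}\zeta(n)$.

**LEMMA 8.1.** *Let the budgets be causal. If $\pi$ is uniformly good, then $\mathbb E\bar\zeta=o(L)$. If the budgets are ample and $\pi$ is good for them, then $\mathbb E\zeta(T)=o(L)$.*

*Proof.* Since $\bar\zeta\le\Lambda$, for the first claim it suffices to show that $\mathbb P_\mu[\bar\zeta\ge\epsilon L]\to0$ for each $\epsilon>0$.

Suppose $\ell_k(n)\ge t_k^\pi(n)+\epsilon L$. Take $m=t_k^\pi(n)\le\Lambda$ and a witness $j$ for $\ell_k(n)$. Then the following event occurs:

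$$\mathcal E_m=\{\exists n\le T:\ t_k^\pi(n)\le m,\ M_{kj}(m+1,n)\ge D_m\},\qquad D_m=e^{(m+\epsilon L)I_{kj}}.$$

We therefore fix $j<k$ and bound the probability of $\bigcup_{m\le\Lambda}\mathcal E_m$.

*An alternative instance.* Put $\theta=\epsilon I_{kj}/4$ and $\mu_0=1$. Let $\lambda$ agree with $\mu$ except that $\lambda_k\in(\mu_j,\mu_{j-1})$. Take $\lambda_k$ close enough to $\mu_j$ that $\Lambda\,(I(\mu_k,\lambda_k)-I_{kj})\le\theta L$ for all $T\ge3$. Obtain budgets $\tilde c$ from $c$ by replacing every value of $c_k$ above $m$ with $\infty$. These budgets are causal.

Let $\mathcal G_m$ be the $\sigma$-algebra generated by $\xi$, the policy's randomization, the rewards of the other arms, and $X_k(1),\dots,X_k(m)$. Up to and including the decision to play $k$ for the $(m+1)$-th time, the run of $\pi$ is $\mathcal G_m$-measurable and is the same under $c$ and $\tilde c$. The count $M_{kj}(m+1,n)$ depends only on the events $\{c_k(s)>m\}$ and on the budgets of arms $1,\dots,j-1$. So $\mathcal E_m\in\mathcal G_m$, and it is the same event under both budgets.

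*Regret under the alternative.* Under $(\lambda,\tilde c)$, the $j$ best arms form the set $B=\{1,\dots,j-1,k\}$. The new oracle plays arms $1,\dots,j-1$ as before, and plays $k$ in every round counted by $M_{kj}(m+1,n)$. By Proposition 1, $\pi$ plays arms $1,\dots,j-1$ no more often in total than this oracle.

On $\mathcal E_m$, at the round $n$ in its definition, the oracle has therefore made at least $D_m-m$ more plays in $B$ than $\pi$. Moreover $\tilde c_k(n)=\infty$, so the oracle plays in $B$ in every later round and keeps this lead until $T$. By (2), the regret at $T$ is at least $(\lambda_k-\mu_j)(D_m-m)$ on $\mathcal E_m$, and it is always non-negative.

The expected regret under $(\lambda,\tilde c)$ is $o(T^\theta)$ uniformly in $m\le\Lambda$, because we may select the worst $m$ for each $T$ in the definition of uniformly good. Since $D_m\ge T^{4\theta}$, Markov's inequality gives, for large $T$,

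$$\mathbb P_\lambda[\mathcal E_m]\le T^\theta/D_m\qquad(m\le\Lambda).\tag{7}$$

*Change of measure.* Let $Z_m$ be the log-likelihood ratio of $\mu_k$ against $\lambda_k$ for $X_k(1),\dots,X_k(m)$. By Kolmogorov's maximal inequality, with $\mathbb P_\mu$-probability $1-O(1/L)$,

$$Z_m\le mI(\mu_k,\lambda_k)+\theta L\le mI_{kj}+2\theta L\quad\text{for all }m\le\Lambda.$$

Since $\mathcal E_m\in\mathcal G_m$, inequality (7) gives

$$\mathbb P_\mu[\mathcal E_m,\ Z_m\le mI_{kj}+2\theta L]\le e^{mI_{kj}}T^{2\theta}\,\mathbb P_\lambda[\mathcal E_m]\le T^{-\theta}.$$

A union bound over $m$, $j$ and $k$ proves the first claim.

*Ample budgets.* Now require $n=T$ in $\mathcal E_m$ and keep the budget rule unchanged. On $\mathcal E_m$, consider the $M\ge D_m$ rounds counted by $M_{kj}(m+1,T)$. In each of the last $\lfloor M/2\rfloor$ of them, the budget of $k$ is at least $\kappa M/2$, and the oracle for $\lambda$ either plays $k$ or has exhausted that budget. It therefore plays $k$ at least $\kappa D_m/2-1$ times. The regret under $\lambda$ is then at least $(\lambda_k-\mu_j)(\kappa D_m/2-1-m)$. So (7) holds again, and the rest of the proof is unchanged. □

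### 8.3 Upper bounds: an intermediate result

We first note that the demand is stable under perturbations. For $j<k$ and $x\ge1$,

$$e^{iI_{kj}}\le x\,(1+M_{kj}(i,n))\quad\Longrightarrow\quad i\le\ell_k(n)+1+\frac{\log(2x)}{I_{kj}}.\tag{8}$$

Indeed, let $i'=\ell_k(n)+1$. If $i\ge i'$, then $M_{kj}(i,n)\le M_{kj}(i',n)<e^{i'I_{kj}}$, so $e^{iI_{kj}}\le2xe^{i'I_{kj}}$.

For Theorem 4.1(ii) we need a variant of the algorithm, *B-MED with floors* $g_1,\dots,g_K\in\mathbb N$. If some available arm has $t_k<g_k$, the variant plays such an arm and resets its credit. We call this round *forced*. Otherwise it follows Algorithm 1. We set $g_{K+1}=0$.

**LEMMA 8.2.** *There are random variables $\eta,Q\ge1$, depending only on $\mu$, $T$ and the rewards, with*

$$\mathbb E\eta\le C\sqrt L,\qquad Q\le C(\Lambda+\eta),\qquad\log(\Lambda+Q)\le C\eta,$$

*such that B-MED satisfies the following for all budgets, all $k$ and all $s\le n\le T$.*

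*(a) It makes at most $Q$ errors.*

*(b) $t_k(n)\ge\ell_k(n)-\eta$.*

*(c) If every play of $k$ in $(s,n]$ is an error, then $t_k(n)\le\max\{t_k(s),\ell_k(n)\}+\eta$. In particular, this holds for $s=s_j(n)$ with $j<k$.*

*(d) $|r(n)-\Psi(n)|\le C\eta$.*

*With floors, there are at most $Q+\sum_kg_k$ errors. If all $g_k\le\Lambda$ and every play of $k$ in $(s,n]$ is an error or is forced, then $t_k(n)\le\max\{t_k(s),\ell_k(n),g_k\}+\eta$.*

*Proof.* Let $\bar X_k(t)$, $x_k$, $N$, $V$ and $H$ be as in Lemma A.1. We take $\eta$ to be a large constant multiple of $H$. Counts of plays in a given round refer to the start of that round.

*Step 1: irregular rounds.* Call a leader round *regular* if the leader is the best available arm and has at least $N$ plays. Call an exploration *regular* if the arm has at least $N$ plays and all its current credit came from regular leader rounds. All other leader rounds and explorations are *irregular*.

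At most $KN$ rounds play an arm that has fewer than $N$ plays. In any other irregular leader round, some available arm $k$ is better than the leader $j$, and

$$\hat\mu_k\le\hat\mu_j\le\mu_j+\Delta/4\le x_k.$$

If $k$ has $t$ plays, it thus receives credit at least $\exp(-tI(\bar X_k(t),x_k))$. Credit is added only while $w_k<1$. So this happens at most $2\exp(tI(\bar X_k(t),x_k))$ times for each pair $(k,t)$, and only if $\bar X_k(t)\le x_k$.

There are therefore at most $KN+2V$ irregular leader rounds. Each contributes credit to at most one exploration of each arm. In total, at most $CH$ rounds are irregular.

*Step 2: proof of (a).* Consider a regular exploration of $k$ in round $n\le T$, and let $t=t_k(n-1)\ge N$. All its credit was received in rounds in which $k$ had $t$ plays, its budget was at least $t+1$, and the leader was a better arm with at least $N$ plays. By (12), $1\le Te^{-t\Delta^2/2}$, so $t\le\Lambda$. There are thus at most $K(\Lambda+1)$ regular explorations.

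Call a regular leader round *settled* if the leader has at least $\Lambda$ plays. At most $K\Lambda$ regular leader rounds are not settled. Hence, for a suitable $Q=C(H+\Lambda)$, all but $Q$ rounds are settled rounds or passes. Neither kind is an error, which proves (a). The stated bounds on $\eta$ and $Q$ follow from Lemma A.1 and $H\ge1+\log\Lambda$.

*Step 3: proof of (c).* Return to the regular exploration of Step 2. By (12), unsettled rounds supplied at most $K\Lambda e^{-t\Delta^2/2}$ of its credit. If this quantity is at least $1/2$, then $t\le CH$.

Otherwise, some leader $j<k$ supplied at least $1/(2K)$ in settled rounds. These rounds lie in the interval $\{m\le n:c_k(m)\ge t+1\}$. By Proposition 1, there are at most $M_{kj}(t+1,n)+Q$ of them. So (13) gives

$$\frac1{2K}\le\big(M_{kj}(t+1,n)+Q\big)\,e^{-tI_{kj}+CH},$$

and (8) applies with $i=t+1$. In both cases, a regular exploration in round $n$ leaves $t_k(n)\le\ell_k(n)+CH$.

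Under the hypothesis of (c), each play of $k$ in $(s,n]$ is irregular or is a regular exploration. Start from the last such regular exploration, or from $s$ if there is none. At most $CH$ further plays of $k$ occur by round $n$, which proves (c). For $k=K+1$ the claim is immediate, since B-MED never passes in error.

*Step 4: proof of (b).* Suppose that $i=\ell_k(n)$ exceeds $t=t_k(n)$, and let $j$ be a witness. Arm $k$ is available throughout the interval $W=\{m\le n:c_k(m)\ge i\}$. By Proposition 1, B-MED plays arms $\ge j$ in at least $e^{iI_{kj}}-Q$ rounds of $W$. None of these is a pass, so at least $e^{iI_{kj}}-2Q$ of them are settled.

In such a round the leader $j'$ satisfies $j\le j'<k$, because $k$ is available and $t<\Lambda$. As $I_{kj'}\le I_{kj}$, inequality (13) shows that $k$ receives credit at least $e^{-tI_{kj}-CH}$. Credits stay below $2$, so $k$ receives at most $2(t+1)\le2\Lambda$ in total by round $n$. Therefore

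$$e^{iI_{kj}}\le2Q+2\Lambda e^{tI_{kj}+CH},$$

which gives $i\le t+CH$.

*Step 5: proof of (d).* For $s\le n$,

$$t_k(n)\ge t_k(s)=U_{k-1}(s)-U_k(s)\ge h_{k-1}(s)-\sum_{i>k}t_i(s).$$

The last inequality is an equality at $s=s_{k-1}(n)$. Together with (b) and (c), this shows that the counts $t_k$ satisfy the recursion (5) up to an additive error $\eta$. Downward induction on $k$ gives $\max_{n\le T}|t_k(n)-y_k(n)|\le C\eta$, and (d) follows.

*Floors.* There are at most $\sum_kg_k$ forced rounds, and Steps 1–3 apply with $Q+\sum_kg_k$ in place of $Q$. If all $g_k\le\Lambda$, the logarithm of this quantity is still at most $CH$. A forced play leaves $t_k\le g_k$, so in Step 3 we start from the last play that is forced or is a regular exploration. □

### 8.4 Proof of Theorem 4.1

(i) For every $s\le T$,

$$U_j^\pi(T)\ge h_j(s)+\sum_{k=j+1}^K\big(t_k^\pi(T)-t_k^\pi(s)\big)\ge h_j(s)+\sum_{k=j+1}^K\big(\ell_k(T)-c_k(s)\big)^+-K\zeta(T).$$

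By (2), every policy therefore satisfies

$$r^\pi(T)\ge\Phi(T)-K\zeta(T).\tag{9}$$

Take expectations and apply Lemma 8.1.

(ii) Use B-MED with floors $g_k=\ell_k(T)\le\Lambda$, computed from the given instance. On any instance, Lemma 8.2 bounds its expected number of errors by $O(L)$, so it is uniformly good.

On the given instance, fix $j$. Let $s$ be the last unforced round in which none of the arms $1,\dots,j$ is available, or $0$ if there is no such round. Then $U_j(s)=h_j(s)$, and $t_k(s)\ge\min(g_k,c_k(s))$ for all $k\le K$. After $s$ there is no pass, and each play of an arm $k>j$ is forced or is an error. By Lemma 8.2,

$$t_k(T)-t_k(s)\le\big(\ell_k(T)-t_k(s)\big)^++\eta\le\big(\ell_k(T)-c_k(s)\big)^++\eta.$$

Summing over $k>j$ and using (2) gives $r(T)\le\Phi(T)+K\eta$. □

### 8.5 Proof of Theorem 4.2

Let $n_0=\lceil L^2\rceil$. Arms 2 and 3 have infinite budgets from round 1. Arm 1 has budget zero through round $n_0$ and infinite budget afterwards. For $\mu_1>\mu_2>\mu_3$, the oracle plays arm 2 through round $n_0$ and then arm 1. Hence $\ell_3(T)\sim L/I_{31}$. For large $T$ we have $2\Lambda<n_0$, so (4) gives $\Phi(T)=\Delta_2\ell_3(T)$.

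By (2), every policy satisfies

$$r(T)\ge\Delta_2\,t_3(T)+\Delta_1\big(t_3(T)-t_3(n_0)\big).$$

A policy that is good for these budgets has $\mathbb E t_3(T)\ge\ell_3(T)-o(L)$, by Lemma 8.1. Asymptotic optimality then forces both $\mathbb Et_3(T)=\ell_3(T)+o(L)$ and $\mathbb E[t_3(T)-t_3(n_0)]=o(L)$. Thus

$$\mathbb E\,t_3(n_0)/L\to1/I(\mu_3,\mu_1).$$

The left side does not depend on $\mu_1$, since arm 1 cannot be played by round $n_0$. The right side is strictly decreasing in $\mu_1$. □

### 8.6 Proof of Theorem 4.3

Run $\pi$ and B-MED on the same rewards and budgets. Symbols without a superscript refer to B-MED. With all maxima over $0\le n\le T$, put

$$e_j(n)=U_j^\pi(n)-U_j(n),\qquad z=\max_n\big(r^\pi(n)-r(n)\big),\qquad \omega_j=\max_{i\ge j}\max_n\big(-e_i(n)\big).$$

Then $z\ge0$, $\omega_j\ge0$, $\omega_{K+1}=0$, and $r^\pi(n)-r(n)=\sum_i\Delta_ie_i(n)$.

Fix $1\le j\le K$ and $n\le T$, and let $s=s_j(n)$. For $i\le j$, Proposition 1 gives $U_i(s)=U_i^\star(s)$, so $e_i(s)\ge0$. For $i>j$ we have $e_i(s)\ge-\omega_{j+1}$. Since $\sum_i\Delta_ie_i(s)\le z$ and $\sum_i\Delta_i\le1$, it follows that

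$$|e_i(s)|\le(z+\omega_{j+1})/\Delta\quad\text{for all }i.$$

Now $t_k^\pi(s)-t_k(s)=e_{k-1}(s)-e_k(s)$. For $k>j$, Lemma 8.2(c) therefore yields

$$t_k(n)\le\max\{t_k(s),\ell_k(n)\}+\eta\le t_k^\pi(n)+2(z+\omega_{j+1})/\Delta+\bar\zeta+\eta.$$

Summing over $k>j$ gives $\omega_j\le C(z+\omega_{j+1}+\bar\zeta+\eta)$. By downward induction on $j$,

$$\max_n\big(r(n)-r^\pi(n)\big)\le\omega_1\le C(z+\bar\zeta+\eta).$$

Lemma 8.2(d) lets us replace $r$ by $\Psi$ on both sides at a cost of $C\eta$. Taking expectations and applying Lemma 8.1 proves the first claim.

The argument used only that the counts $t_k^\pi(n)$ are non-decreasing, sum to $n$, satisfy (2), and are at least $\ell_k(n)-\bar\zeta$. For deterministic budgets, the mean counts $\mathbb Et_k^\pi(n)$ have these properties with $\mathbb E\bar\zeta$ in place of $\bar\zeta$. Comparing them with one run of B-MED on which $\eta\le\mathbb E\eta$ proves the second claim. □

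### 8.7 Proof of Theorem 5.1

Part (i) follows from Lemma 8.2(d). Part (iii) is proved at the end of Section 8.9.

For (ii), write $s_j=s_j(T)$, so that $s_0\ge s_1\ge\dots\ge s_K$. Since $U_j(s_j)\le U_j^\star(T)$ and B-MED does not pass after $s_j$, identity (2) gives

$$r(T)\le\sum_{k=2}^Kr_k,\qquad r_k=\sum_{j=1}^{k-1}\Delta_j\big(t_k(T)-t_k(s_j)\big).\tag{10}$$

Let $\mathcal J=\{1\}\cup\{k\le K:t_k(s_{k-1})\ge\Lambda\}$. A play of $k$ that is not an error occurs by round $s_{k-1}$. So each arm outside $\mathcal J$ has fewer than $\Lambda$ such plays.

Fix $k\ge2$ and put $i=\ell_k(T)$. By Lemma 8.2(c),

$$t_k(T)-t_k(s_j)\le(i-t_k(s_j))^++\eta\qquad(j<k).$$

If $t_k(s_{k-1})\ge i$, this gives $r_k\le\eta$. That case includes every $k\in\mathcal J$.

Otherwise $k\notin\mathcal J$ and $i\ge1$. Let $v$ be a witness for $\ell_k(T)$, let $p=p(k)$, and let $W=\{m\le T:c_k(m)\ge i\}$.

*Case $v>p$.* In every round $m\in W$, some arm $\le k$ is available. If not, we would have $m\le s_{k-1}$ and $t_k(m)=c_k(m)\ge i$, which we excluded. Also, none of the arms $v,\dots,k$ lies in $\mathcal J$. So B-MED plays arms $\ge v$ at most $K\Lambda+Q$ times in $W$. By Proposition 1,

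$$e^{iI_{kv}}\le M_{kv}(i,T)\le K\Lambda+2Q.$$

Hence $i\le C\eta$ and $r_k\le C\eta$.

*Case $v\le p$.* By (3), $M_{kv}(i,s_{v-1})\ge e^{iI_{kv}}-Q$. Then (8) and Lemma 8.2(b) give $t_k(s_j)\ge t_k(s_{v-1})\ge i-C\eta$ for all $j<v$. Since $i\le L/I_{kv}$,

$$r_k\le(\mu_v-\mu_k)\,i+C\eta\le\frac{\mu_v-\mu_k}{I_{kv}}L+C\eta\le\frac{\mu_p-\mu_k}{I_{kp}}L+C\eta.$$

The last step uses the monotonicity noted after Theorem 5.1.

Summing over $k$ gives $r(T)\le\Gamma(\mu)L+C\eta$. Taking expectations proves (ii). □

### 8.8 Proof of Theorem 5.2

For $s\ge1$ we have $c_k(s)=c_k(T)\ge\ell_k(T)$. The maximum in (4) is therefore attained at $s=0$ or $s=T$. Since $U_j^\star(T)=h_j(T)^+$, this gives (6).

An exhausted arm stays exhausted, so $s_j(T)\in\{0,T\}$. If $s_j(T)=T$, then $U_j(T)=U_j^\star(T)$. If $s_j(T)=0$, then Lemma 8.2(c) gives $U_j(T)\le\sum_{k>j}\ell_k(T)+K\eta$. By (2), $r(T)\le\Phi(T)+K\eta$. □

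### 8.9 Proof of Theorem 5.3

The following lemma identifies the arm $J_k$ that is ultimately displaced when $k$ is explored.

**LEMMA 8.3.** *Suppose that $\ell_k(T)/L\to\rho_k$ in probability for $2\le k\le K$, where the $\rho_k$ are constants. Suppose also that for each $k$ with $\rho_k>0$ there are a fixed index $J_k\in\{1,\dots,K+1\}$ and times $a_k,b_k\le T$ such that, in probability:*

*(A) $c_k(a_k)=0$ and $\big(U^\star_{J_k}(T)-U^\star_{J_k}(a_k)\big)/L\to0$;*

*(B) $\ell_k(b_k)/L\to\rho_k$ and $\big(U^\star_{J_k-1}(T)-U^\star_{J_k-1}(b_k)\big)/L\to\infty$.*

*Then under B-MED, both $R(T)/L$ and $\mathbb E\Phi(T)/L$ tend to $\sum_{k:\rho_k>0}(\mu_{J_k}-\mu_k)^+\rho_k$.*

*Proof.* Over any interval, the increment of $U_j^\star$ is non-increasing in $j$. Fix $j$ and let $\mathcal K_j=\{k>j:\rho_k>0,\ J_k\le j\}$.

If $\mathcal K_j$ is nonempty, put $a=\min_{k\in\mathcal K_j}a_k$ and choose $s\le a$ with $h_j(s)=U_j^\star(a)$. By (A), $h_j(s)=U_j^\star(T)-o_P(L)$, and $c_k(s)=0$ for $k\in\mathcal K_j$. So the $j$-th brace in (4) is at least $L\sum_{k\in\mathcal K_j}\rho_k-o_P(L)$. This bound is trivial if $\mathcal K_j$ is empty.

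Next take $s=s_j(T)$ for B-MED. Proposition 1 and Lemma 8.2(b),(c) give

$$U_j(T)-U_j^\star(T)\le\sum_{k>j}\big(\ell_k(T)-\ell_k(s)\big)+C\eta.$$

By (3), $U_j^\star(T)-U_j^\star(s)\le Q=O_P(L)$. If $\rho_k>0$ and $J_k>j$, then (B) forces $s>b_k$ with probability tending to one, and the $k$-th summand is $o_P(L)$. The right side is thus at most $L\sum_{k\in\mathcal K_j}\rho_k+o_P(L)$.

By (9) and Lemma 8.2(b), $r(T)\ge\Phi(T)-K\eta$. Hence $r(T)/L$ and $\Phi(T)/L$ both converge in probability to $\sum_j\Delta_j\sum_{k\in\mathcal K_j}\rho_k$, which is the stated limit. The expectations converge because $\Phi(T)\le K\Lambda$, $r(T)\le C(\Lambda+\eta)$ and $\mathbb E\eta=o(L)$. □

Now consider a profile. Each $u_j$ is non-decreasing and 1-Lipschitz, because the $\gamma_k$ are non-decreasing. Rounding $Tz$ down in the definition of $u_j$ and using (2), we get

$$|U_j^\star(n)-Tu_j(n/T)|\le K.$$

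If $\alpha_k=1$, then $c_k(n)=0$ for $n<T$, so $\ell_k(T)=0$.

Otherwise take $a_k=(\lceil T\alpha_k\rceil-1)^+$. Then $c_k(a_k)=0$ and $U_{J_k}^\star(T)-U_{J_k}^\star(a_k)\le2K+1$, so (A) holds. By continuity, choose $x$ with

$$u_{J_k-1}(\alpha_k)<u_{J_k-1}(x)<u_{J_k-1}(1),$$

and put $b_k=\lfloor xT\rfloor$.

For each fixed $x'>\alpha_k$ and all large $T$, we have $c_k(n)\ge\Lambda$ whenever $n\ge x'T$. So for $n\in\{b_k,T\}$, uniformly in $i\le\Lambda$, the count $M_{kj}(i,n)$ has order $T$ if $j\le J_k$ and is bounded if $j>J_k$. Hence (B) holds with $\rho_k=1/I_{k,\min(J_k,k-1)}$, and Lemma 8.3 proves the theorem. □

*Proof of Theorem 5.1(iii).* Let $\mathcal J=\{j_1<\dots<j_m\}$ attain $\Gamma(\mu)$, and put $j_{m+1}=K+1$. For $j_i\le k<j_{i+1}$, take $\gamma_k(x)=\mathbf 1\{x>(m-i)/m\}$. The blocks thus enter from worst to best. These budgets are ample, and $J_k=j_i$ on the $i$-th block. By the preceding proof, $\Phi(T)/L\to\Gamma(\mu)$. Now apply Theorem 4.1(i). □

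### 8.10 Proof of Theorem 5.4

In both models $c_k(n)\ge\beta_kn$ for $n\le T$. For $i\le\Lambda$, the count $M_{kj}(i,n)$ is therefore within $\Lambda/\beta_k$ of $U_{j-1}^\star(n)$. Hence, for $k\ge2$,

$$\ell_k(n)=\max_{j<k}\frac{\log\big(1+U^\star_{j-1}(n)\big)}{I_{kj}}+O(\log L).\tag{11}$$

Each $c_k(n)$ is a sum of $\lceil\beta_kT\rceil$ (fixed) or $\lceil\beta_kn\rceil$ (incremental) independent geometric variables with mean $1/\mu_k$ and positive variance. Put $b=\lfloor T/L\rfloor$.

*Fixed budgets.* By the law of large numbers, $h_j(T)/T\to1-\sum_{k\le j}d_k$. This limit is positive for $j<q$ and negative for $j>q$. On the event $\{h_q(T)\le0\}$, formulas (6) and (11) give $\Phi(T)/L=\delta_q+o_P(1)$. For separated budgets, this event has probability tending to one.

For critical budgets, $h_q(T)/\sqrt T$ converges in law to a centred, non-degenerate normal variable. The event $\{h_q(T)>0\}$ then has probability tending to $1/2$, and on it $\log h_q(T)=L/2+o_P(L)$. There, with probability tending to one, the terms $j\le q$ of (6) vanish, and (11) gives $\Phi(T)/L=\delta'+o_P(1)$.

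Bounded convergence yields the limit of $\mathbb E\Phi(T)/L$. Theorems 4.1(i) and 5.2 transfer it to B-MED.

*Incremental budgets.* By the strong law, $U_j^\star(n)/n$ has a positive limit if $\sum_{k\le j}d_k<1$, and $\sup_nU_j^\star(n)$ is finite almost surely if $\sum_{k\le j}d_k>1$. For separated budgets, Lemma 8.3 applies with $a_k=0$, $b_k=b$ and $J_k=q$. By (11), $\rho_k=1/I_{kq}$ for $k>q$, so the limit is $\delta_q$.

For critical budgets, Donsker's theorem shows that $U_q^\star(n)/\sqrt n$ converges in law to the maximum on $[0,1]$ of a non-degenerate Brownian motion. This maximum is positive almost surely. So $\log(1+U_q^\star(n))/L\to1/2$ in probability for $n\in\{b,T\}$, and $U_q^\star(T)-U_q^\star(b)\ge T^{1/3}$ with probability tending to one. Lemma 8.3 now applies with $J_k=q+1$, and (11) gives the limit $\delta'$. This proves (i).

*B-KL-UCB.* This algorithm plays the available arm with the largest index

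$$\sup\{x\in[\hat\mu_k,1]:\ t_kI(\hat\mu_k,x)\le\log n+3\log\log n\}.$$

By [3, Theorem 5.1], its expected regret at round $n$ is $O(\log n)$, uniformly over budgets. The assertions below hold outside events whose probability tends to zero.

Let $\mathcal D=\{U_q^\star(T)-U_q^\star(b)\ge T^{1/3}\}$. For incremental budgets, $\mathcal D$ occurs. For fixed budgets, it coincides with $\{h_q(T)>0\}$. The cited bound, (2) and Markov's inequality give $U_q(b)-U_q^\star(b)\le T^{1/4}$. There is no pass after round $b$, because $\sum_kd_k>1$ makes $h_K$ negative on $[b,T]$.

On $\mathcal D$, some arm $v\in\{q+1,\dots,K\}$ with at least $T^{1/4}$ previous plays is therefore played in a round $n>b$. Its index is at most $\mu_{q+1}+o_P(1)$.

In that round, each arm $k>q+1$ is either exhausted, so that $t_k\ge\beta_kb$, or has an index no larger than that of $v$. In the second case, for each small fixed $\epsilon>0$,

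$$t_k\,I(\hat\mu_k,\mu_{q+1}+\epsilon)\ge\log b.$$

The divergence here is bounded, so $t_k$ is at least of order $L$, and hence $\hat\mu_k=\mu_k+o_P(1)$. In both cases $t_k(T)\ge(1-o_P(1))L/I_{k,q+1}$.

Since $U_j^\star(T)=O_P(1)$ for $j>q$, identity (2) gives $r(T)\ge(\delta_{q+1}-o_P(1))L$ on $\mathcal D$. For fixed budgets, (9) and Lemma 8.1 give $r(T)\ge(\delta_q-o_P(1))L$ off $\mathcal D$. As $r(T)\ge0$, taking expectations proves (ii). □

## APPENDIX

## A. CONCENTRATION ESTIMATES

Write $\bar X_k(t)=S_k(t)/t$, $\bar X_k(0)=0$ and $x_k=\mu_k-\Delta/2$. Let $N\ge1$ be the least integer such that $|\bar X_k(t)-\mu_k|\le\Delta/4$ for all $k$ and all $t\ge N$. Define

$$V=\sum_{k=1}^K\sum_{t\ge0}e^{tI(\bar X_k(t),x_k)}\mathbf 1\{\bar X_k(t)\le x_k\},$$

$$G=\max_k\max_{t\le\Lambda}|S_k(t)-t\mu_k|+\Lambda\max_k\sup_{t\ge\Lambda}|\bar X_k(t)-\mu_k|,$$

and $H=N+V+G+\log\Lambda$.

**LEMMA A.1.** *We have $\mathbb EH\le C\sqrt L$. Moreover, for $j<k$,*

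$$I(\bar X_k(t),\bar X_j(t'))\ge\Delta^2/2\qquad\text{if }t,t'\ge N,\tag{12}$$

$$\big|tI(\bar X_k(t),\bar X_j(t'))-tI_{kj}\big|\le CH\qquad\text{if }t\le\Lambda\text{ and }t'\ge\max(N,\Lambda).\tag{13}$$

*Proof.* Hoeffding's inequality and a union bound show that $N$ has an exponential tail, so $\mathbb EN\le C$.

For $p\le x_k$ we have $I(p,\mu_k)-I(p,x_k)\ge I(x_k,\mu_k)$, because the left side is affine and decreasing in $p$. Also $\mathbb P[\bar X_k(t)=p]\le e^{-tI(p,\mu_k)}$ for each of the $t+1$ possible values of $p$. Hence

$$\mathbb EV\le\sum_k\sum_{t\ge0}(t+1)e^{-tI(x_k,\mu_k)}\le C.$$

Doob's $L^2$ inequality, applied to the martingale $S_k(t)-t\mu_k$ and to the reversed martingale $\bar X_k(t)-\mu_k$, gives $\mathbb EG\le2K\sqrt\Lambda$. Together these estimates bound $\mathbb EH$.

Inequality (12) follows from Pinsker's inequality, since the two empirical means differ by at least $\Delta/2$.

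For (13), suppose first that $t<N$. The function $I$ is bounded on $[0,1]\times[\Delta/2,1-\Delta/2]$, so the left side is at most $CN$. If $t\ge N$, we use that $I$ is Lipschitz on $[\Delta/2,1-\Delta/2]^2$. The left side is then at most

$$Ct\big(|\bar X_k(t)-\mu_k|+|\bar X_j(t')-\mu_j|\big)\le CG.\qquad\square$$
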